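\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\title{VC classes with a constant count in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\maketitle
\begin{abstract}
A linearly parameterized family of analytic functions divides every $N$ points in general position in the same number of ways. For a vector space of dimension $d$ this is Cover's number $2\binom{N-1}{\le d-1}$. For an affine space not containing zero, Johnson showed that it is Sauer's number $\binom{N}{\le d}$, so that the class is maximum. We ask which other counting formulas can hold when the parameters enter nonlinearly.

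We show that for semialgebraic set systems, and more generally for those definable in an o-minimal structure, there are none. If the number of dichotomies is the same for all $N$-tuples in general position, even for a single $N$, then it is one of Sauer's numbers or one of Cover's. We also show, with no definability assumption, that a class which is maximum of dimension $d$ on $2d$ points in general position is maximum on any number of points in general position. The number $2d$ is optimal for every $d$.
\end{abstract}

\section{Introduction}

Two classical formulas count the ways in which a family of sets can divide $N$ points in general position, and neither depends on where the points are. Cover \cite{Co65} found the count $2\binom{N-1}{\le d-1}$ for the sets of positivity of a $d$-dimensional vector space of functions. Floyd \cite{Fl89} gave conditions under which an affine space of functions has the count $\binom{N}{\le d}$, the largest allowed by Sauer's lemma. Johnson \cite{J13} proved that for linearly independent analytic functions Floyd's conditions hold on a dense open set of samples of full measure. The resulting maximum classes have been used in property testing \cite{BFH}, and Cover's count has recently been adapted to data on low-dimensional sets \cite{HB26}. These counting arguments all depend on the parameters entering linearly.

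We ask what other formulas of this kind can exist. One might expect new ones for families with nonlinear parameters, such as unions of balls or the decision regions of a neural network. Our first result (Theorem \ref{T:two}) is that for any family definable in an o-minimal structure, a count which is constant on $N$-tuples in general position is one of Sauer's numbers or one of Cover's. Thus exactly $2N$ of the $2^N$ conceivable values occur. Without definability there are others.

We then ask how many points must be examined. Floyd's conditions involve only $d+1$ points at a time, but they presuppose linearity. Our second result (Theorem \ref{T:local}) needs neither linearity nor definability: the maximum property on $2d$ points in general position implies it on any number of them. This is false for $2d-1$ points, even for polynomials in one variable. Together the two results show that a definable class with a constant count for infinitely many $N$ either is maximum in general position or obeys Cover's formula for every $N$ (Theorem \ref{T:one}).

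We know of no earlier converse to the counting formulas. The closest work is the following. Sontag \cite{So97} bounded the $N$ for which a definable family can shatter all $N$-tuples in general position. Guingona and Hill \cite{GH} proved that the number of traces along an indiscernible sequence has an integer growth exponent, and Johnson \cite{J11} described maximum classes along such sequences by forbidden subwords. We too pass to an indiscernible sequence; the new step is to let two neighboring points of it collide. G\"artner and Welzl \cite{GW94} described finite classes which attain the two counts. Rubinstein, Rubinstein and Bartlett \cite{RRB} characterized maximum classes by their iterated reductions, and showed that the deficiency of a non-maximum class drops under some projection. Lemma \ref{L:complete} and Proposition \ref{P:mono} are related to these two results, and the latter uses edge counting in the manner of Haussler \cite{Ha95}.

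The next section fixes the terminology and lists the known facts we use. The results follow, and the examples showing their limits come at the end.

\section{Basic definitions}

Put $[N]=\{1,\ldots,N\}$ and $\binom{N}{\le d}=\sum_{i=0}^d\binom Ni$. We regard a set system on a finite set $W$ as a set of words $\cA\subseteq\{+,-\}^W$, and write $\cA|_S$ for the set of their restrictions to $S\subseteq W$. The set $S$ is \textit{shattered} if $\cA|_S=\{+,-\}^S$, and the \textit{VC dimension} is the largest size of a shattered set. We call $\cA$ \textit{$d$-maximum} if its VC dimension is at most $d$ and $|\cA|=\binom{|W|}{\le d}$.

An \textit{edge} of $\cA$ is a pair of its words differing in exactly one position, the \textit{direction} of the edge. An \textit{$S$-cube} is the set of all $2^{|S|}$ words with prescribed letters outside $S$. Part (1) of the next lemma is Sauer's lemma \cite{Sa72,Sh72}, part (2) is from \cite{HLW}, and the rest can be found in \cite{GW94}.

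\begin{lemma}\label{L:known}
Let $\cA\subseteq\{+,-\}^W$ have VC dimension at most $d$, where $d\le|W|$.
\begin{enumerate}
\item $|\cA|\le\binom{|W|}{\le d}$.
\item $\cA$ has at most $d|\cA|$ edges.
\item $\cA$ is $d$-maximum if and only if it contains an $S$-cube for every $S\subseteq W$ of size $d$. In this case all its restrictions are $d$-maximum.
\item If $\cA$ is $d$-maximum, then two of its words which differ in $r$ positions are joined by a path of $r$ edges of $\cA$.
\end{enumerate}
\end{lemma}

Now let $\cC$ be a non-empty set system on a non-empty topological space $X$. Adapting a term from \cite{J13}, we call $\cC$ \textit{admissible} if each $C\in\cC$ has nowhere dense boundary $\partial C$. A set $C$ \textit{realizes} the word $w\in\{+,-\}^N$ on $x\in X^N$ if $x_i$ is interior to $C$ when $w_i=+$, and interior to $X\setminus C$ when $w_i=-$. The words realized on $x$ by members of $\cC$ are its \textit{dichotomies}, and we denote the set of them by $\cC(x)$. Thus, as in Cover's theorem, no sample point may lie on the dividing surface.

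We say that $x$ is in general position, or \textit{generic}, if $\cC(\cdot)$ is constant on a neighborhood of $x$.

\begin{lemma}\label{L:generic}
Let $\cC$ be admissible. The generic tuples form a dense open subset of $X^N$. If $x$ is generic and $S\subseteq[N]$, then the subtuple $x_S$ is generic and $\cC(x_S)=\cC(x)|_S$.
\end{lemma}
\begin{proof}
Openness is clear. We have $\cC(x')\supseteq\cC(x)$ for all $x'$ near $x$. Hence a tuple maximizing $|\cC(x)|$ over a given non-empty open set is generic, which proves density.

Let $x$ be generic and let $C$ realize $w$ on $x_S$. After an arbitrarily small move of the other entries off $\partial C$, the set $C$ realizes an extension of $w$. So $\cC(x_S)\subseteq\cC(x)|_S$, and the reverse inclusion is trivial. The same equality holds at all tuples near $x$, so $x_S$ is generic.
\end{proof}

In particular, for $m\le N$ the values of $\cC(\cdot)$ on generic $m$-tuples are exactly the restrictions to $[m]$ of its values on generic $N$-tuples.

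We say that $\cC$ is \textit{uniform on $N$ points} if $|\cC(x)|$ has the same value $g(N)$ for all generic $x\in X^N$. This holds as soon as $|\cC(x)|$ is constant on some dense set, so it does not depend on our particular notion of general position. We call $\cC$ \textit{generically $d$-maximum} if $\cC(x)$ is $d$-maximum for generic tuples of every length. The \textit{generic VC dimension} of $\cC$ is the supremum of the $N$ for which $\cC(x)=\{+,-\}^N$ for some $x\in X^N$. Such an $x$ is necessarily generic.

\medskip
\noindent\textbf{Example:} Let $f_0,\ldots,f_d$ be linearly independent analytic functions on $\RR^k$, let $\mathcal F$ be the span of $f_1,\ldots,f_d$, and let $\cC$ be the Dudley class of sets $\{f_0-f>0\}$ with $f\in\mathcal F$. By \cite{J13}, for $N>d$ a dense open set of $N$-tuples satisfies Floyd's conditions: $\mathcal F$ interpolates arbitrary values at any $d$ of the points, and no $f_0-f$ vanishes at more than $d$ of them. On such a tuple a small change of $f$ turns all zeros of $f_0-f$ into negative values. Hence the dichotomies are the same as the ordinary traces, and Johnson's theorem says that $\cC$ is generically $d$-maximum. \qed
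\medskip

Fix an o-minimal expansion of the real field. We call $\cC$ \textit{definable} if $X$ is an open box in $\RR^k$, possibly unbounded, and $\cC=\{C_a:a\in A\}$, where $A\subseteq\RR^p$ and $\{(x,a):a\in A,\ x\in C_a\}$ are definable. By \cite{DMM}, this covers all families described by first order formulas in polynomials, the exponential function, and analytic functions restricted to compact boxes. It therefore includes the example above on any bounded box. We use these standard facts \cite{vdD}.
\begin{itemize}
\item A definable subset of $\RR$ is a finite union of points and intervals. The finite members of a definable family of sets have bounded size.
\item The boundary of a definable subset of $\RR^k$ has dimension less than $k$. Definable sets of dimension less than $k$ are nowhere dense and Lebesgue null in $\RR^k$.
\item Dimension is additive on products. The union of a definable $p$-parameter family of sets of dimension at most $q$ has dimension at most $p+q$.
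\item A definable family has finite VC dimension.
\end{itemize}
In particular every definable set system is admissible.

\section{Results}

We first determine the possible counts (Theorem \ref{T:two}). After reducing to the line, we use Ramsey's theorem to find a sample whose dichotomies depend only on the order of its points. When one point is moved very close to its neighbor, no dichotomy is lost, and so by uniformity none can be gained. This forces the set of dichotomies to be closed under deleting one letter and doubling another, and there are few such sets of words.

We then treat the maximum property on $2d$ points (Theorem \ref{T:local}), by way of an inequality for finite set systems. The two arguments are independent, and they are combined in Theorem \ref{T:one}.

\subsection{The two counts}

\begin{lemma}\label{L:line}
Let $\cC$ be definable and $N\ge1$. There is a definable set system $\cD$ on $\RR$ such that $\cC(\cdot)$ and $\cD(\cdot)$ take the same set of values on their generic $N$-tuples, and hence also on generic tuples of each smaller length.
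\end{lemma}
\begin{proof}
Applying a semialgebraic homeomorphism, we may assume $X=\RR^k$. Let $x^*\in X^D$ be a concatenation of generic $N$-tuples, among which each of the finitely many generic values of $\cC(\cdot)$ is represented. Repeating a tuple if necessary, assume $D>p$.

Let $E\subseteq X^D$ consist of the tuples which are not generic, together with the union of the sets $(\partial C_a)^D$. The former lie on the boundaries of finitely many definable sets, and the latter has dimension at most $p+D(k-1)<Dk$. So $E$ is null.

For a map $\gamma:\RR\to X$ and a real tuple $t$, write $\gamma(t)$ for the tuple of the $\gamma(t_i)$. If $t\in\RR^D$ has distinct entries, then $\gamma\mapsto\gamma(t)$ is a linear isomorphism from the polynomial maps of degree less than $D$ onto $X^D$. By Fubini's theorem, almost every such $\gamma$ satisfies $\gamma(t)\notin E$ for almost every $t\in\RR^D$. Choose one with $\gamma(1,\ldots,D)$ so close to $x^*$ that its blocks of length $N$ are generic and have the same dichotomies as those of $x^*$. Put $\cD=\{\gamma^{-1}(C):C\in\cC\}$.

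Each $\gamma^{-1}(\partial C)$ is finite, since otherwise it would contain an interval $I$ and $\gamma$ would map $I^D$ into $E$. Consequently, if $\gamma^{-1}(C)$ realizes $w$ on $t\in\RR^N$, then $C$ realizes $w$ on $\gamma(t')$ for some $t'$ arbitrarily near $t$. Also $\cC(\gamma(t))\subseteq\cD(t)$ by continuity. It follows that $\cD(t)=\cC(\gamma(t))$ on the set $G$ of those $t$ for which $\gamma(t)$ is generic.

The set $G$ is open, and its members are generic for $\cD$. It is dense by the choice of $\gamma$ and Lemma \ref{L:generic}, so every generic value of $\cD(\cdot)$ is attained on it. Every generic value of $\cC(\cdot)$ is attained at a block of $(1,\ldots,D)$.
\end{proof}

For $n\ge1$, $e\ge0$ and non-empty $\Sigma\subseteq\{+,-\}$, let $L(n,e,\Sigma)$ be the set of words of length $n$ which either have fewer than $e$ sign changes, or have exactly $e$ and end in a letter of $\Sigma$. We call these sets \textit{standard} when $e\le n-1$. A word is determined by its last letter and the places of its sign changes, so
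\begin{equation}\label{E:size}
|L(n,e,\Sigma)|=2\sum_{r<e}\binom{n-1}{r}+|\Sigma|\binom{n-1}{e}=
\begin{cases}\binom{n}{\le e}&\mbox{if }|\Sigma|=1,\\[2pt] 2\binom{n-1}{\le e}&\mbox{if }|\Sigma|=2.\end{cases}
\end{equation}
The restriction of $L(n,e,\Sigma)$ to any $m\ge1$ positions is $L(m,e,\Sigma)$. In particular a standard set has VC dimension $e+|\Sigma|-1$.

\begin{lemma}\label{L:words}
Let $L\subseteq\{+,-\}^n$ be non-empty, and closed under the operation of deleting one letter of a word and then doubling one of the remaining letters. Then $L$ is standard.
\end{lemma}
\begin{proof}
Let $e$ be the largest number of sign changes in a word of $L$, and let $\Sigma$ be the set of last letters of the words attaining it. Then $L\subseteq L(n,e,\Sigma)$.

Let $w'\in L(n,e,\Sigma)$, and collapse each of its runs to one letter. The resulting alternating word is a subsequence of some $w\in L$ with $e$ sign changes. Mark this subsequence in $w$. While an unmarked letter remains, some run of the marked subsequence is shorter than the corresponding run of $w'$. Delete an unmarked letter, double a letter of that run, and mark the copy. The process stays in $L$ and ends at $w'$.
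\end{proof}

The next lemma is the main step. For Theorem \ref{T:two} only the case $\ell=0$ is needed, in which $y$ and $v$ are empty.

\begin{lemma}\label{L:collide}
Let $\cC$ be a definable set system on $\RR$ which is uniform on $N=\ell+n$ points, where $\ell\ge0$ and $n\ge1$. Let $U\subseteq\RR^\ell$ and $J\subseteq\RR$ be non-empty and open. Then there is a generic $(y,t)\in U\times J^n$ such that, for each $v\in\{+,-\}^\ell$, the set $\{w: vw\in\cC(y,t)\}$ is empty or standard.
\end{lemma}
\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. For $s\in\RR^{n-1}$ and $i\in[n-1]$, put
\[
s^{i,\tau}=(s_1,\ldots,s_i,\,s_i+\tau,\,s_{i+1},\ldots,s_{n-1}).
\]
By o-minimality $\cC(y,s^{i,\tau})$ is constant for all sufficiently small $\tau>0$. Call this value $\cC_i(y,s)$. The map $(y,s,\tau)\mapsto(y,s^{i,\tau})$ is a linear automorphism of $\RR^N$, and the non-generic tuples form a null set. So for almost every $(y,s)$ the set of $\tau$ for which $(y,s^{i,\tau})$ is not generic is null, and being definable it is finite. Thus $|\cC_i(y,s)|=g(N)$ almost everywhere.

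Choose $y\in U$ and an infinite sequence in $J$ independently at random, from absolutely continuous distributions. Almost surely the terms are distinct, $(y,t)$ is generic, and $|\cC_i(y,s)|=g(N)$, for all $i$ and all tuples $t$ and $s$ of $n$ and $n-1$ distinct terms. Fix such an outcome. Ramsey's theorem gives an infinite set $H$ of terms, and sets of words $L,L',L_1,\ldots,L_{n-1}$, such that
\[
\cC(y,t)=L,\qquad \cC(y,s)=L',\qquad \cC_i(y,s)=L_i
\]
for all increasing $t\in H^n$ and $s\in H^{n-1}$. We record three facts.
\begin{enumerate}
\item[(a)] $|L|=|L_i|=g(N)$.
\item[(b)] Deleting any one of the last $n$ letters of a word of $L$ gives a word of $L'$.
\item[(c)] Doubling the letter belonging to $s_i$ in a word of $L'$ gives a word of $L_i$.
\end{enumerate}
Fact (c) holds because a set realizing a letter at $s_i$ realizes it at all nearby points.

We claim that $L\subseteq L_i$ for each $i$. Given this, (a) yields $L=L_i$. Then (b) and (c) show that each non-empty set $\{w:vw\in L\}$ satisfies the hypothesis of Lemma \ref{L:words}, which finishes the proof.

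To prove the claim, let $vw\in L$. If $w_i=w_{i+1}$, then $vw\in L_i$ by (b) and (c). Suppose $w_i\ne w_{i+1}$. Say that a set \textit{switches at $z$ with margin $\delta>0$} if it realizes $w_i$ throughout $(z-\delta,z)$ and $w_{i+1}$ throughout $(z,z+\delta)$. For $u\in\RR^{n-2}$, let $\cC^u$ consist of the members of $\cC$ which realize on $(y,u)$ the word obtained from $vw$ by deleting $w_i$ and $w_{i+1}$. Define
\begin{align*}
Z_u&=\{z:\mbox{some member of $\cC^u$ switches at $z$ with some margin}\},\\
Z'_u&=\{z: vw\in\cC_i(y,u_1,\ldots,u_{i-1},z,u_i,\ldots,u_{n-2})\}.
\end{align*}
These are definable families of subsets of $\RR$, indexed by $u$.

Each $Z_u\setminus Z'_u$ is finite. Otherwise it is uncountable, so for some rational $\delta>0$ infinitely many of its points are switches of members of $\cC^u$ with margin $\delta$. These points form a definable set, which therefore contains an open interval $I$. Fix $z\in I$. For all small $\tau>0$ we have $z+\tau/2\in I$, and a member of $\cC^u$ switching there with margin $\delta$ realizes $w_i$ at $z$ and $w_{i+1}$ at $z+\tau$. Hence $z\in Z'_u$, a contradiction.

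It follows that the finite sets $F_u=(Z_u\setminus Z'_u)\cup\partial Z'_u$ have at most $\beta$ elements, for some $\beta$ independent of $u$. Choose points
\[
u_1<\cdots<u_{i-1}<h_1<\cdots<h_{2\beta+2}<u_i<\cdots<u_{n-2}
\]
in $H$. One of the $\beta+1$ disjoint intervals $K=[h_{2j-1},h_{2j}]$ misses $F_u$. Since $vw\in L$, some $C\in\cC^u$ realizes $w_i$ and $w_{i+1}$ at the left and right ends of $K$. As $\partial C$ is finite, $C$ switches at some $z\in K$. Then $z\in Z_u\setminus F_u\subseteq Z'_u$. Since $K$ misses $\partial Z'_u$, all of $K$ lies in $Z'_u$. In particular $h_{2j-1}\in Z'_u$, which says that $vw\in L_i$.
\end{proof}

\begin{theorem}\label{T:two}
Suppose that the definable set system $\cC$ is uniform on $N$ points. Then $\cC(x)$ is standard for some generic $x\in X^N$. In particular, for some $e$ with $0\le e\le N-1$,
\[
g(N)=\binom{N}{\le e}\qquad\mbox{or}\qquad g(N)=2\binom{N-1}{\le e}.
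\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{L:line}, then Lemma \ref{L:collide} with $\ell=0$, and then (\ref{E:size}).
\end{proof}

All these values occur. The first is the count for the sets of positivity of monic polynomials of degree $e$ on $\RR$, and the second for all non-zero polynomials of degree at most $e$. Since uniformity passes to open subsets of $X$, the theorem only requires $\cC$ to be definable on one box.

\subsection{The maximum property on $2d$ points}

A finite class can be maximum on all small sets without being maximum. For instance the non-empty subsets of $[n]$ of size at most $d$ form a $d$-maximum class on each proper subset of $[n]$. We will show that such a defect is invisible on most small samples. In the next two statements, $d\ge1$, $n\ge2d$, and $\cA\subseteq\{+,-\}^n$ is a class whose restriction to every set of $2d$ positions is $d$-maximum.

\begin{lemma}\label{L:complete}
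There is a $d$-maximum class $\cM\subseteq\{+,-\}^n$ containing $\cA$.
\end{lemma}
\begin{proof}
Since $d+1\le2d$, the restriction of $\cA$ to any $d+1$ positions omits exactly one word. Let $\cM$ be the set of words whose restriction to each $T$ of size $d+1$ lies in $\cA|_T$. It contains $\cA$ and has VC dimension at most $d$. By Lemma \ref{L:known}(3), it suffices to find an $S$-cube in $\cM$ for each $S$ of size $d$.

For $j\notin S$, let $\sigma^j$ be the word omitted by $\cA|_{S\cup\{j\}}$, and let $v_j$ be the opposite of its letter at $j$. Let $Q$ be the $S$-cube with the letters $v_j$ outside $S$. If $S\subseteq W$ and $|W|\le2d$, then $\cA|_W$ contains an $S$-cube. That cube avoids each $\sigma^j$ with $j\in W\setminus S$, so it is $Q|_W$.

Let $|T|=d+1$. If $T$ meets $S$, then taking $W=S\cup T$ gives $Q|_T\subseteq\cA|_T$. Otherwise pick $j\in T$ and take $W=S\cup(T\setminus\{j\})$. We obtain $w\in\cA$ which agrees with $\sigma^j$ on $S$ and with $v$ on $T\setminus\{j\}$. As $w$ avoids $\sigma^j$, we have $w_j=v_j$. So again $Q|_T\subseteq\cA|_T$. Thus $Q\subseteq\cM$.
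\end{proof}

\begin{proposition}\label{P:mono}
For $d+1\le N\le n$, let $b_N$ be the average of the deficiency $\binom{N}{\le d}-\bigl|\cA|_W\bigr|$ over all $W\subseteq[n]$ of size $N$. Then $b_N/\binom{N}{d+1}$ is non-decreasing in $N$. Consequently
\begin{equation}\label{E:def}
b_N\le\binom{N}{d+1}\binom{n}{\le d}\Big/\binom{n}{d+1},
\end{equation}
and for fixed $N$ and $d$ the right side tends to $0$ as $n\to\infty$.
\end{proposition}
\begin{proof}
Take $\cM$ from Lemma \ref{L:complete} and put $B_W=\cM|_W\setminus\cA|_W$. The deficiency on $W$ is $|B_W|$, and $B_W$ is empty when $|W|\le2d$. Fix $W$ of size $N\ge d+2$.

We claim that each $w\in B_W$ lies on at least $2d+1$ edges of $\cM|_W$. Let $R$ be the set of directions of the edges at $w$. If $|R|\le2d$, then $B_R$ is empty, so some $w'\in\cA|_W$ agrees with $w$ on $R$, and $w'\ne w$. By Lemma \ref{L:known}(4) there is an edge at $w$ in a direction where $w$ and $w'$ differ. This contradicts the definition of $R$.

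At most $d|B_W|$ edges have both ends in $B_W$, by Lemma \ref{L:known}(2). So at least $(2d+1)|B_W|-d|B_W|=(d+1)|B_W|$ edges of $\cM|_W$ are not edges of $\cA|_W$. Deleting position $i$ lowers the size of any class by its number of edges in direction $i$. Applying this to $\cM|_W$ and $\cA|_W$ and subtracting, we get
\[
\sum_{i\in W}\bigl(|B_W|-|B_{W\setminus\{i\}}|\bigr)\ge(d+1)|B_W|.
\]
Averaging over $W$ gives $Nb_{N-1}\le(N-d-1)b_N$. This is the asserted monotonicity, because $\binom{N-1}{d+1}/\binom{N}{d+1}=(N-d-1)/N$. Finally $b_n\le\binom{n}{\le d}$, which gives (\ref{E:def}).
\end{proof}

\begin{theorem}\label{T:local}
Let $\cC$ be an admissible set system on any topological space, and let $d\ge1$. If $\cC(x)$ is $d$-maximum for every generic $x\in X^{2d}$, then $\cC$ is generically $d$-maximum.
\end{theorem}
\begin{proof}
Shorter tuples are handled by restriction. Suppose that $N>2d$, that $x\in X^N$ is generic, and that $\cC(x)$ is not $d$-maximum. Its VC dimension is at most $d$ by Lemma \ref{L:generic}, so its deficiency is at least $1$. Let $U_1\times\cdots\times U_N$ be an open neighborhood of $x$ on which $\cC(\cdot)$ is constant.

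For $q\ge1$ choose a generic $z\in U_1^q\times\cdots\times U_N^q$. By Lemma \ref{L:generic}, Proposition \ref{P:mono} applies to $\cA=\cC(z)$ with $n=qN$. All deficiencies are non-negative, and $\cA|_W$ is a copy of $\cC(x)$ for each of the $q^N$ sets $W$ taking one position from every block. Hence
\[
b_N\ge q^N\Big/\binom{qN}{N}\ge\frac{N!}{N^N}.
\]
For large $q$ this contradicts (\ref{E:def}).
\end{proof}

For definable classes, being generically $d$-maximum is therefore expressed by a single first order sentence. The same inequality gives a criterion for the almost sure maximum property studied in \cite{J13}. It uses ordinary traces and needs no topology.

\begin{corollary}
Let $\cC$ be a set system on a probability space, such that for every word the set of tuples on which it is a trace of $\cC$ is measurable. If $d\ge1$ and the trace of $\cC$ on $2d$ independent random points is almost surely $d$-maximum, then the same holds for any number of points.
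\end{corollary}
\begin{proof}
Let $n\ge N>2d$. The trace on $n$ independent points almost surely satisfies the hypothesis of Proposition \ref{P:mono}, and the expectation of $b_N$ is the expected deficiency on $N$ points. Letting $n\to\infty$ in (\ref{E:def}) shows that this is $0$. Smaller $N$ follow by restriction.
\end{proof}

\subsection{One sample size}

Theorem \ref{T:two} does not identify $e$. We now show that for large $N$ the VC dimension determines the two possible counts.

\begin{lemma}\label{L:down}
Let $\cC$ be definable, with generic VC dimension $d\ge1$, and let $m\ge1$. If $\cC$ is uniform on $N$ points for some $N\ge m+d(2^m+2)$, then it is uniform on $m$ points.
\end{lemma}
\begin{proof}
By Lemma \ref{L:line} we may assume $X=\RR$; this preserves $d$, since $N>d$. Let $x\in\RR^m$ be generic, and let $U\times J\subseteq\RR^{m-1}\times\RR$ be an open neighborhood of $x$ on which $\cC(\cdot)$ is constant. Take $(y,t)$ from Lemma \ref{L:collide}, with $\ell=m-1$ and $n=N-m+1$. Each non-empty set $\{w:vw\in\cC(y,t)\}$ is a standard set $L(n,e,\Sigma)$, and $e\le d$ because its VC dimension is at most $d$. Summing (\ref{E:size}) over the at most $2^{m-1}$ relevant words $v$ gives
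\begin{equation}\label{E:digits}
g(N)=\sum_{r=0}^d c_r\binom{N-m}{r},\qquad c_r\in\{0,1,\ldots,2^m\}.
\end{equation}
Here $c_0$ counts the words $vw\in\cC(y,t)$ with $w$ constant. A standard set contains a constant word exactly when it contains some word ending in the same letter. Therefore $c_0=|\cC(y,t_n)|=|\cC(x)|$.

The bound on $N$ gives $\binom{N-m}{r+1}\ge(2^m+1)\binom{N-m}{r}$ for $r<d$. Hence $2^m\sum_{r<j}\binom{N-m}{r}<\binom{N-m}{j}$ for $j\le d$, and $g(N)$ has only one expansion of the form (\ref{E:digits}). So $c_0$ does not depend on $x$.
\end{proof}

\begin{theorem}\label{T:one}
Let $\cC$ be definable, with generic VC dimension $d\ge1$. Suppose that it is uniform on $N$ points for a single $N\ge d(2^d+3)$. Then exactly one of the following holds.
\begin{enumerate}
\item $\cC$ is generically $d$-maximum, so that $g(m)=\binom{m}{\le d}$ for all $m$.
\item $g(N)=2\binom{N-1}{\le d-1}$.
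\end{enumerate}
In case (2), suppose further that $\cC$ is uniform for infinitely many sample sizes, or that it is closed under complements. Then it is uniform on $m$ points for all $m\ge1$, with $g(m)=2\binom{m-1}{\le d-1}$.
\end{theorem}
\begin{proof}
By Lemma \ref{L:down}, $\cC$ is uniform on $d$ points, so every generic $d$-tuple is shattered. The standard set $L(N,e,\Sigma)$ given by Theorem \ref{T:two} therefore has VC dimension exactly $d$, that is, $e+|\Sigma|-1=d$. If $|\Sigma|=2$ we obtain (2). If $|\Sigma|=1$, then $g(N)=\binom{N}{\le d}$, so $\cC(x)$ is $d$-maximum on all generic $N$-tuples. The same then holds on generic $2d$-tuples, and Theorem \ref{T:local} gives (1). The cases exclude each other, since the two counts differ by $\binom{N-1}{d}>0$.

Assume (2). If $\cC$ is uniform for infinitely many sizes, then it is uniform for all sizes by Lemma \ref{L:down}. For $m\ge N$ the formula follows from what was just proved, and for $m<N$ it follows by restricting $L(N,d-1,\{+,-\})$.

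Suppose instead that $\cC$ is closed under complements. For generic $(x_0,x)\in X^{1+n}$, let $\cC^+(x_0,x)\subseteq\{+,-\}^n$ be obtained by taking the dichotomies which are positive at $x_0$ and deleting that letter. This class has half the size of $\cC(x_0,x)$. If it shatters a set, then $\cC(x_0,x)$ shatters that set together with $x_0$, so its VC dimension is at most $d-1$. We must show that it is $(d-1)$-maximum for every $n$.

This is trivial for $d=1$. For $d\ge2$ it holds for $n=N-1$ by (2), and so for all smaller $n$, including $2(d-1)$. Now repeat the proof of Theorem \ref{T:local} with $d-1$ in place of $d$, taking $\cA=\cC^+(x_0',z)$ for a generic $(x_0',z)$ with $x_0'$ near $x_0$. The proof applies because $\cA|_W=\cC^+(x_0',z_W)$, by Lemma \ref{L:generic}.
\end{proof}

In the last case, the characterization in \cite{GW94} shows that the dichotomies of each generic tuple of length at least $d$ are the regions of a uniform oriented matroid of rank $d$. We do not claim that the threshold $d(2^d+3)$ is best possible.

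\subsection{Examples}

\noindent\textbf{The number $2d$ is optimal.} On $\RR$ take the sets of positivity of $(x-a_1)\cdots(x-a_d)$ with $a_1<\cdots<a_d$. On an increasing $N$-tuple they realize the $d$-maximum class $L(N,d,\{+\})$. Now discard the parameters which have $a_i\in[2i,2i+1]$ for all $i$.

To see which words are lost, append to each word a letter $+$, located at $+\infty$. If the result has fewer than $d$ sign changes, the word is still realized, with the spare roots far to the left. If it has $d$, then $a_i$ ranges freely over the gap between sample points where the $i$th change occurs. The word is lost exactly when, for every $i$, both ends of this gap lie in $[2i,2i+1]$. This is impossible for $N<2d$, and it happens on a non-empty open set for $N=2d$. So the remaining semialgebraic class is $d$-maximum on $2d-1$ generic points, but is not generically $d$-maximum.

\medskip
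\noindent\textbf{Definability is needed.} On $(0,1)$ take all open dyadic intervals and their complements. This system is admissible. On $N\ge2$ distinct irrational points the non-empty traces of the intervals are the $2N-1$ nodes of a binary tree with $N$ leaves. Only the two children of the root have complements which are again nodes. So the system is uniform, with $g(N)=4N-4$. But $g(4)=12$, while Theorem \ref{T:two} allows only $1,2,5,8,11,14,15,16$.

\medskip
\noindent\textbf{Points on the boundary must be excluded.} The half-lines and singletons of $\RR$ have $3N-2$ ordinary traces on any $N\ge2$ points, which gives $10$ for $N=4$. They have $2N$ dichotomies.

\medskip
\noindent\textbf{Cover's count has no test of bounded size.} Let $j\ge2$ and $X=(0,2^j)$. Take the open dyadic intervals in $X$ of length at least $1$. Add the sets $I'\cup(I\cap H)$, where $I$ and $I'$ are the two halves, in either order, of a dyadic interval of length $2$, and $H$ is an open half-line. This system is semialgebraic.

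Consider $N$ distinct non-integer points which meet $q$ of the $2^j$ unit intervals. The dyadic intervals give $2q-1$ non-empty traces, and they give the empty trace exactly when $q<2^j$. An added set gives a new trace only when it splits the points in $I$, and there are $2(N-q)$ of these. So the number of dichotomies is $2N$ if $q<2^j$, and $2N-1$ otherwise. The system has generic VC dimension $2$ and obeys Cover's formula for all $N<2^j$, yet it is not uniform for any $N\ge2^j$. As $j$ is arbitrary, the last assertion of Theorem \ref{T:one} fails without its extra hypothesis.

\end{document}
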